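\documentclass[a4paper,12pt]{article}
\usepackage[english]{babel}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\theoremstyle{plain}
\newtheorem{Th}{Theorem}
\newtheorem{Lm}{Lemma}
\newtheorem{Pl}{Proposition}
\newtheorem{Cor}{Corollary}
\theoremstyle{definition}
\newtheorem{De}{Definition}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Sol}{{\rm Sol}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\eps}{\varepsilon}
\begin{document}
\title{Characterization of Nash Equilibrium Payoffs for Differential Games with an Unidentified Deviator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study deterministic $N$-person differential games with terminal payoffs. The players use pure strategies that depend on the past of the state only, so they may be unable to tell who has deviated. We give necessary and sufficient infinitesimal conditions for a vector to be a Nash equilibrium payoff, that is, a limit of payoffs of $\eps$-equilibria against relaxed deviations. Neither the Isaacs condition nor identifiability of the deviator is assumed. For two players under the Isaacs condition we recover the characterization of Averboukh. For three players we show that the map of equilibrium payoffs can fail to be closed and can fail to be weakly invariant.
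\end{abstract}

\section{Introduction}
Nash equilibria of two person differential games were constructed and described by means of punishment strategies by A.F. Kononenko \cite{Kon}, S.V. Chistyakov \cite{Chi} and A.F. Kleimenov \cite{Kl}. Yu. Averboukh \cite{Av} put this description into infinitesimal form. Under the Isaacs condition, the equilibrium payoffs form the greatest closed multivalued map that dominates the values of two zero-sum games and satisfies a terminal condition and a tangency condition. He later gave an infinitesimal sufficient condition for many players \cite{Av2} and constructed universal equilibria for two players \cite{Av3}.

To punish a deviator one has to know who he is. With three or more players the trajectory need not reveal this, and then the conditions of \cite{Av} are no longer sufficient. In discrete time the remedy is to keep a list of suspects and to punish them all at once. We take this idea from T. Tomala \cite{Tom} and from P. Bouyer, R. Brenguier, N. Markey and M. Ummels \cite{BBMU}. In continuous time, equilibrium payoffs under state observation are characterized in \cite{FRZ}, \cite{QZ} for systems with nondegenerate noise. There all laws of the trajectory are equivalent, which excludes deterministic dynamics.

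Our main result is a necessary and sufficient infinitesimal condition for deterministic games with any number of players, without the Isaacs condition and without any identifiability assumption. The strategies are pure and may remember the trajectory, and a deviator may use relaxed controls. The values of the zero-sum games are replaced by a joint threat function, which we determine by a system of Hamilton--Jacobi inequalities and also as a limit of solutions of a single Isaacs equation. The difficulty is that the set of velocities available to all suspects depends discontinuously on the position. We show that for this reason the closedness and the weak invariance on which \cite{Av} rests may fail. Both hold if the Hamiltonians are regular. We do not study when the set of equilibrium payoffs is nonempty.

\section{Preliminaries}
Let $I=\{1,\dots,N\}$ be the set of players. The dynamics is
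$$\dot x=f(t,x,u),\quad t\in[t_0,\vartheta],\quad x\in\R^n,\quad u=(u_1,\dots,u_N)\in P=P_1\times\dots\times P_N .$$
Player $i$ chooses $u_i$ and maximizes $\sigma_i(x(\vartheta))$. Throughout the paper the $P_i$ are compact metric spaces, $f$ and $\sigma=(\sigma_1,\dots,\sigma_N)$ are continuous, $f$ is locally Lipschitz in $x$ uniformly in $(t,u)$, and $|f|\le C(1+|x|)$. We extend $f$ to all real $t$ by freezing time outside $[t_0,\vartheta]$, and work on $E=(-\infty,\vartheta]\times\R^n$.

Put $\F(t,x)={\rm co}\,f(t,x,P)$, and let $\Sol(t,x)$ be the set of solutions of $\dot y\in\F(s,y)$, $y(t)=x$, on $[t,\vartheta]$. The index $0$ will mean that nobody deviates. Put $I_0=I\cup\{0\}$ and
$$\F_0(t,x,u)=\{f(t,x,u)\},\qquad \F_i(t,x,u)={\rm co}\{f(t,x,v_i,u_{-i}):v_i\in P_i\},\quad i\in I.$$
A \emph{list} is a nonempty set $S\subset I_0$. The velocities that every member of $S$ can produce when $u$ is prescribed form the set
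$$\F_S(t,x,u)=\bigcap_{i\in S}\F_i(t,x,u).$$
It is convex, compact and contains $f(t,x,u)$. The maps $\F_i$ are continuous, whereas $\F_S$ is in general only upper semicontinuous.

A \emph{strategy} of player $i$ at the initial time $t$ assigns a measurable control $\alpha_i[y]$ to each continuous path $y$ on $[t,\vartheta]$. We require that, for some partition $t=\tau_0<\dots<\tau_m=\vartheta$, the restriction of $\alpha_i[y]$ to $[\tau_k,\tau_{k+1})$ depends only on $y|_{[t,\tau_k]}$. This class contains the step-by-step feedbacks and the controls with a guide of \cite{KS}. For a profile $\alpha=(\alpha_1,\dots,\alpha_N)$ we use the common refinement of the partitions. For $i\in I_0$ let $X_i(t,x;\alpha)$ be the set of solutions of
$$\dot y(s)\in\F_i\big(s,y(s),\alpha[y](s)\big),\qquad y(t)=x .$$
Thus $X_0$ consists of the prescribed motion, and $X_i\supset X_0$ consists of the motions which player $i$ can produce alone with relaxed controls. If the sets $f(t,x,P_i,u_{-i})$ are convex, ordinary controls give the same motions. For the general case see Remark \ref{rm}.

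For $J\in\R^N$ put
$$g_i(x,J)=\sigma_i(x)-J_i\ \ (i\in I),\qquad g_0(x,J)=\max_{i\in I}|\sigma_i(x)-J_i|,\qquad g_S=\max_{i\in S}g_i .$$
As in \cite{BCR}, equilibrium payoffs are defined through approximate equilibria.

\begin{De}\label{de}
A vector $J$ is a \emph{Nash equilibrium payoff} at $(t,x)$ if for each $\eps>0$ there is a profile $\alpha$ such that $g_i(y(\vartheta),J)\le\eps$ for all $i\in I_0$ and $y\in X_i(t,x;\alpha)$. The set of these vectors is denoted by $\N(t,x)$.
\end{De}

The \emph{joint threat} against a list $S$ is
$$W_S(t,x,J)=\inf_\alpha\ \max_{i\in S}\ \sup_{y\in X_i(t,x;\alpha)}g_i(y(\vartheta),J).$$
It is locally bounded, nondecreasing in $S$, and $1$-Lipschitz in $J$. We omit the argument $J$ when it is fixed. For $i\in I$ we have $W_{\{i\}}=\omega_i(t,x)-J_i$, where the \emph{individual threat} $\omega_i$ is the level to which the other players can hold player $i$. Moreover $W_{I_0}\ge0$ and
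\begin{equation}\label{zero}
\N(t,x)=\{J:W_{I_0}(t,x,J)=0\}.
\end{equation}
Representing equilibrium payoffs as a zero set is a device also used in \cite{FRZ}.

\section{Main result}\label{main}
For a list $S$ and a family of functions $\psi=(\psi_S)$ indexed by lists, put
$$H_S(t,x,p)=\inf_{u\in P}\ \max_{w\in\F_S(t,x,u)}\langle p,w\rangle,\qquad M_S\psi=\max_{\varnothing\ne S'\subsetneq S}\psi_{S'} .$$
Here $M_S\psi=-\infty$ if $S$ has one element. For fixed $J$ consider the triangular system
\begin{equation}\label{sys}
\max\Big\{\frac{\partial\psi_S}{\partial t}+H_S(t,x,\nabla\psi_S),\ M_S\psi-\psi_S\Big\}=0,\qquad \psi_S(\vartheta,x)=g_S(x,J).
\end{equation}
We write $D^+$ and $D^-$ for the Fr\'echet super- and subdifferential, and put
$${\rm d}^+\varphi(t,x;w)=\limsup_{\delta\downarrow0,\ w'\to w}\frac{\varphi(t+\delta,x+\delta w')-\varphi(t,x)}{\delta}.$$

\begin{De}
A family of upper semicontinuous functions $\psi_S:E\to\R$ is a \emph{lower solution} of (\ref{sys}) if $\psi_S(\vartheta,\cdot)\le g_S$ for all $S$ and the following holds whenever $t<\vartheta$ and $\psi_S(t,x)>M_S\psi(t,x)$:
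\begin{itemize}
\item[(L1)] $\sup\{{\rm d}^+\psi_S(t,x;w):w\in\F_S(t,x,u)\}\ge0$ for every $u\in P$.
\end{itemize}
\end{De}

By Lemma \ref{equiv} below, this is the same as a viscosity subsolution. An \emph{upper solution} is a family of real lower semicontinuous functions such that $\varphi_S(\vartheta,\cdot)\ge g_S$, $\varphi_S\ge M_S\varphi$, and $a+H_S(t,x,p)\le0$ for $t<\vartheta$ and $(a,p)\in D^-\varphi_S(t,x)$. A \emph{viscosity solution} is both a lower and an upper solution. The same terms are used for a single equation without an obstacle.

\begin{Th}\label{th1}
For every $J$ the family $(W_S)$ is the greatest lower solution of (\ref{sys}). In particular, $J\notin\N(t,x)$ if and only if $\psi_{I_0}(t,x)>0$ for some lower solution $\psi$.
\end{Th}

The system can be replaced by one equation with a continuous Hamiltonian if $J$ is made a state variable. For $\lambda>0$ and $q\in\R^N$ put
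$$H^\lambda(t,x,p,q)=\min_{u\in P}\max_{w\in\F(t,x)}\Big\{\langle p,w\rangle+\lambda\sum_{i\in I}q_i\,\dist\big(w,\F_i(t,x,u)\big)\Big\}$$
and consider the problem
\begin{equation}\label{one}
\frac{\partial V}{\partial t}+H^\lambda(t,x,\nabla_xV,\nabla_JV)=0,\qquad V(\vartheta,x,J)=g_I(x,J).
\end{equation}
Here $J_i$ accumulates the evidence that player $i$ is innocent, much as model errors are accumulated in minimax adaptive control \cite{Ran}.

\begin{Th}\label{th2}
Problem (\ref{one}) has a unique continuous viscosity solution $V^\lambda$, and $W_I=\inf_\lambda V^\lambda=\lim_{\lambda\to\infty}V^\lambda$ pointwise.
\end{Th}

Let $\T$ be a multivalued map from $E$ to $\R^N$; empty values are allowed. It is \emph{closed} if its graph is closed. It is \emph{weakly invariant} if for all $(t,x)$ and $J\in\T(t,x)$ there is $y\in\Sol(t,x)$ with $J\in\T(s,y(s))$ on $[t,\vartheta]$. We use the derivative from \cite{Av},
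$${\rm D}_H\T(t,x;J,w)=\liminf_{\delta\downarrow0,\ w'\to w}\frac{\dist\big(J,\T(t+\delta,x+\delta w')\big)}{\delta}.$$
For $\eps\ge0$ we call a closed map $\T$ \emph{$\eps$-admissible} if, for all $(t,x)\in E$ and $J\in\T(t,x)$,
\begin{itemize}
\item[(N1)] $W_I(t,x,J)\le\eps$;
\item[(N2)] $g_0(x,J)\le\eps$ if $t=\vartheta$;
\item[(N3)] $\inf_{w\in\F(t,x)}{\rm D}_H\T(t,x;J,w)=0$ if $t<\vartheta$.
\end{itemize}

Next we describe the strategies that realize the equilibria. Let $h\in(0,1]$. For $t<\vartheta$ let $t^+$ be the least of the numbers $\vartheta-kh$, $k=0,1,\dots$, that exceeds $t$. Let $\Sigma^h(t,x,u,x')$ be the set of $i\in I_0$ for which $\dot y\in\F_i(s,y,u)$ has a solution on $[t,t^+]$ with $|y(t)-x|\le h^2$ and $|y(t^+)-x'|\le h^2$. A \emph{feedback with a list of suspects} is a function $U(t,x,S)$ with values in $P$. It is used as follows. Let $\tau_0$ be the initial time, $\tau_{k+1}=\tau_k^+$ and $S_0=I_0$. At time $\tau_k$ all players receive the same measurement $x_k$ of the state, with an error at most $h^2$. The control $u^k$ is prescribed on $[\tau_k,\tau_{k+1})$, where
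\begin{equation}\label{proc}
u^k=U(\tau_k,x_k,S_k),\qquad S_{k+1}=S_k\cap\Sigma^h(\tau_k,x_k,u^k,x_{k+1}).
\end{equation}
If $S_k$ is empty, a fixed control is prescribed.

\begin{Th}\label{th3}
For $(t_*,x_*)\in E$ and $J\in\R^N$ the following are equivalent.
\begin{itemize}
\item[\rm(a)] $J\in\N(t_*,x_*)$.
\item[\rm(b)] For each $\eps>0$ there is an $\eps$-admissible map $\T$ with $J\in\T(t_*,x_*)$.
\item[\rm(c)] For each $\eps>0$ there are $\lambda>0$, an upper solution $V$ of (\ref{one}), and a closed map $\T$ satisfying {\rm(N2)} and {\rm(N3)}, such that $J\in\T(t_*,x_*)$ and $V\le\eps$ on the graph of $\T$.
\item[\rm(d)] For each $\eps>0$ and all small $h$ there is a feedback with a list of suspects that ensures $g_i(y(\vartheta),J)\le\eps$ for every $i\in I_0$, every motion $y$ from $(t_*,x_*)$ in which nobody but $i$ deviates, and all common measurement errors of size at most $h^2$.
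\end{itemize}
\end{Th}

Thus membership in $\N$ is certified by upper solutions, and non-membership by lower solutions. By (d), exact knowledge of the whole past trajectory supports no more payoffs than sampled, slightly inexact measurements.

\begin{Remark}\label{rm}
Suppose that in Definition \ref{de} only ordinary deviations are allowed, but each profile must keep its guarantee under all sufficiently small common errors in the observed path. The resulting set is again $\N$. It contains $\N$ by (d). Conversely, let $\alpha$ be such a profile and $y\in X_i(t,x;\alpha)$, $i\in I$. By the relaxation theorem, $y$ is a uniform limit of motions $y'$ generated by the controls $\alpha_{-i}[y]$ and ordinary controls of player $i$. Under the error $y-y'$ the other players observe $y$ and do play $\alpha_{-i}[y]$. So the guarantee holds for $y'$ close to $y$, and hence for $y$.
\end{Remark}

We call $H_S$ \emph{regular} if it is continuous and for each compact $K\subset E$ there is $L$ such that
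$$|H_S(t,x,p)-H_S(t,x',p)|\le L|x-x'|\,|p|\quad\text{for }(t,x),(t,x')\in K .$$
This always holds for one-element lists. It holds for all lists if $f=b(t,x)+B(t,x)\gamma(u)$, where $b,B,\gamma$ are continuous, $b,B$ are locally Lipschitz in $x$ uniformly in $t$, and the matrices $B(t,x)$ are injective. Indeed, $H_S-\langle p,b\rangle$ is then a Lipschitz function of $B^\top p$.

\begin{Th}\label{th4}
Let $H_S$ be regular for all lists $S\subset I$. Then $(W_S)_{S\subset I}$ is the unique continuous viscosity solution of the equations (\ref{sys}) with $S\subset I$, and $\N$ is the greatest $0$-admissible map.
\end{Th}

\begin{Cor}\label{cor}
Let $N=2$, or let $\F_i\cap\F_j\equiv\F_0$ for all distinct $i,j\in I$. Then $\N$ is the greatest closed map $\T$ that satisfies {\rm(N3)} and
$$\T(t,x)\subset\prod_{i\in I}[\omega_i(t,x),\infty),\qquad \T(\vartheta,x)\subset\{\sigma(x)\}.$$
\end{Cor}

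For $N=2$ under the Isaacs condition, the $\omega_i$ are the values of the zero-sum games of \cite{Av}. In that case Corollary \ref{cor} gives exactly the map described there, so $\N$ is the set of feedback Nash equilibrium payoffs of \cite{Kl}, \cite{Av}. Theorems \ref{th1}--\ref{th4} and the corollary are proved in Section \ref{proofs}.

The next statement, proved in Section \ref{ex}, shows that in general $\eps$ cannot be removed from Theorem \ref{th3}.

\begin{Pl}\label{pl}
The graph of $\N$ is always a $G_\delta$ set. Among three person games with linear payoffs and smooth dynamics affine in the controls, there are:
\begin{itemize}
\item[\rm(i)] for every $G_\delta$ set $G\subset\R^d$, a game in $\R^3\times\R^d$ with $\{\xi:0\in\N(0,(0,\xi))\}=G$;
\item[\rm(ii)] a game in which $\N$ is not weakly invariant, and some point of its graph lies in the graph of no $0$-admissible map.
\end{itemize}
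\end{Pl}

\section{Examples}\label{ex}
\textbf{A game with a shared penalty.} Let $N=m+1$, $m\ge2$, $\kappa>0$, $t\in[0,1]$, and
$$\dot x=u_1+\dots+u_m,\qquad \dot z=u_N .$$
Here $u_i\in[0,1]$ for $i\le m$, and $u_N\in Y=\{v\in\R^m:v\ge0,\ \sum v_i\le\kappa\}$. The payoffs are $\sigma_i=x-z_i$ for $i\le m$, and $\sigma_N=0$. Put $\tau=1-t$. For lists $S\subset\{1,\dots,m\}$ we claim that
$$W_S(t,x,z,J)=\min_{v\in Y}\max_{i\in S}\,(x+\tau-z_i-\tau v_i-J_i).$$
The constant controls $u_1=\dots=u_m=0$, $u_N=v$ give the inequality $\le$. Against any profile, the motion with $\dot x=\max\{1,u_1+\dots+u_m\}$ and $\dot z=u_N$ belongs to $X_i$ for every $i\le m$. This gives $\ge$.

Since $g_N=-J_N$, the inequality $W_I\le0$ means that $J_N\ge0$ and
$$\sum_{i\le m}(x+\tau-z_i-J_i)^+\le\kappa\tau .$$
Along a motion with constant velocity from the origin to a point with payoff $J$, the sum equals $\tau\sum_{i\le m}(1-J_i)^+$. The Hamiltonians are regular, so Theorem \ref{th4} yields
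$$\N(0,0)=\Big\{J=(r-v_1,\dots,r-v_m,0):\ r\in[0,m],\ v\in Y,\ \sum_{i\le m}(1-J_i)^+\le\kappa\Big\}.$$
The individual threats would give a maximum in place of the last sum. Now take $\kappa=m-1$ and $J=0$. Along the motion resting at the origin, $W_S\le0$ for every list $S\subset I$ that omits one of the players $1,\dots,m$. Nevertheless $0\notin\N(0,0)$. So lists of a size bounded independently of $N$ do not suffice.

\begin{proof}[Proof of Proposition \ref{pl}]
By Theorem \ref{th1} and the Lipschitz continuity in $J$, the function $W_{I_0}$ is upper semicontinuous in $(t,x,J)$. The graph of $\N$ is the intersection of the open sets $\{W_{I_0}<1/k\}$.

(i) Let $\eta(t,\xi)$ be smooth and bounded. Consider on $[0,1]$ the system
$$\dot x=u_1+u_2,\qquad \dot z=u_3,\qquad \dot\zeta=\eta(t,\xi)u_1,\qquad \dot\xi=0,$$
where $u_1,u_2\in[0,1]$ and $u_3\in[-1,1]$. Let $\sigma_1=x+z$, $\sigma_2=x-z$, $\sigma_3=0$, and start at $x=z=\zeta=0$. Let $\ell(\xi)$ be the measure of $\{t\in[0,1]:\eta(t,\xi)=0\}$.

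Given a profile, follow the prescribed velocity, except that $\dot x=\max\{1,u_1+u_2\}$ whenever $\eta=0$. This motion lies in $X_1\cap X_2$ and ends with $\sigma_1+\sigma_2\ge2\ell(\xi)$. Hence $J=0$ is not an equilibrium payoff if $\ell(\xi)>0$.

If $\ell(\xi)=0$, the past values of $u_1=\dot\zeta/\eta$ and $u_2=\dot x-u_1$ can be read from the trajectory almost everywhere. Divide $[0,1]$ into steps of length $h$ and prescribe $u_1=u_2=0$. Let $u_3$ be zero on the first step, and on each later step let it be the mean of $u_2-u_1$ over the preceding one. The prescribed payoff is $0$, and no deviator gets more than $h$. So $J=0$ is an equilibrium payoff.

Write $G=\bigcap_{k\ge1}G_k$ with $G_k$ open. The set
$$(\{0\}\times\R^d)\cup\bigcup_{k\ge1}[2^{-k},2^{1-k}]\times(\R^d\setminus G_k)$$
is closed, so it is the zero set of a bounded smooth function $\eta$. For this function, $\ell(\xi)=0$ exactly when $\xi\in G$.

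(ii) Take $d=1$, and let $\eta$ vanish exactly on $[1/2,1]\times\{0\}$. Give player 3 a second control $v\in[0,1]$ and put $\dot\xi=\beta(t)v$, $\sigma_3=-\xi$. Here $\beta$ is smooth, $0\le\beta\le1$, and $\beta(t)>0$ exactly for $t<1/2$. Start at the origin and prescribe $v=\eps$. Then $\eta\ne0$ unless player 3 deviates, and he can never get more than $0$. The strategies from (i) show that $0\in\N(0,0)$.

On the other hand, a motion from the origin that ends with $\sigma=0$ has $x\equiv\xi\equiv0$. At its position at time $1/2$, the common deviation from (i) gives $W_I\ge1/2$ for $J=0$. Both assertions follow, because admissible maps are weakly invariant (see Section \ref{proofs}).
\end{proof}

\textbf{Memory cannot be dropped.} Let $\beta_1,\beta_2,\beta_3$ be continuous probability densities supported in $[0,1]$, $[1,2]$, $[3,4]$ respectively. Consider on $[0,4]$ the system
$$\dot x=\beta_1u_1+\beta_2u_2,\quad \dot z=\beta_3u_3,\qquad u_1\in[0,1],\ u_2\in[0,2],\ u_3\in[-1,2],$$
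with $\sigma=(x+z,\,x-z,\,0)$. Then $0\in\N(0,0)$. Indeed, prescribe $u_1=u_2=0$, and let $u_3=-1$ if $x(1)>0$, $u_3=2$ if $x(1)=0<x(2)$, and $u_3=0$ otherwise.

Suppose now that player 3 applies a feedback $u_3(t,x,z)$ on a partition with steps shorter than $1$. Then $z(4)$ is a function of $x(2)$. Assume that the inequalities of Definition \ref{de} hold for $J=0$ and some $\eps<1$. On the prescribed motion $0\le x(1)\le\eps$. Playing $u_1=1$, player 1 reaches some $x(2)=r\ge1$ with $r+z(4)\le\eps$, whence $r<2$. So player 2 can reach the same $r$, and $r-z(4)\le\eps$. Adding gives $r\le\eps$, a contradiction.

\section{Weak invariance and joint threats}\label{proofs}
This section contains the proofs of the theorems and of the corollary. We use the following known criterion \cite[Chapter 4, Theorem 6.1]{CLSW}.

\medskip\noindent\textbf{Monotonicity criterion.} \emph{Let $F$ be an upper semicontinuous multivalued map on $\R^m$ with nonempty convex compact values and linear growth. Let $\Omega$ be open and let $\varphi:\R^m\to\R$ be upper semicontinuous. Suppose that $\max_{v\in F(z)}\langle\zeta,v\rangle\ge0$ for all $z\in\Omega$ and $\zeta\in D^+\varphi(z)$. Then from each $z_0\in\Omega$ there starts a solution of $\dot z\in F(z)$ along which $\varphi\ge\varphi(z_0)$ until it leaves $\Omega$.}
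\medskip

For a closed map, (N3) is equivalent to weak invariance. This is shown in \cite{Av} for $N=2$, and the dimension plays no role. Indeed, (N3) gives the hypothesis of the criterion for the indicator function of the graph, with $F=\{1\}\times\F\times\{0\}$ and $\Omega=\{t<\vartheta\}$. Conversely, along a motion that stays in the graph, any cluster point $w$ of the difference quotients lies in $\F(t,x)$ and makes ${\rm D}_H\T$ vanish.

We also use that a Lipschitz function $y$ solves $\dot y\in\F_i(s,y,u(s))$ if and only if
\begin{equation}\label{supp}
\langle p,y(s_2)-y(s_1)\rangle\le\int_{s_1}^{s_2}\max_{w\in\F_i(s,y(s),u(s))}\langle p,w\rangle\,ds\quad\text{for all }p\text{ and }s_1<s_2 .
\end{equation}
This property is preserved under uniform convergence of $y$ and almost everywhere convergence of $u$. Limits in inclusions with $\F_S$ are taken by applying it to each $i\in S$.

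\begin{Lm}\label{equiv}
The notion of a lower solution does not change if {\rm(L1)} is replaced by either of the following conditions:
\begin{itemize}
\item[\rm(L2)] $a+H_S(t,x,p)\ge0$ for all $(a,p)\in D^+\psi_S(t,x)$;
\item[\rm(L3)] for every $u\in P$ there are arbitrarily small $\delta>0$ such that some solution of $\dot y\in\F_S(s,y,u)$, $y(t)=x$, satisfies $\psi_S(t+\delta,y(t+\delta))\ge\psi_S(t,x)$.
\end{itemize}
\end{Lm}

\begin{proof}
Under (L3), a cluster point of the quotients $(y(t+\delta)-x)/\delta$ lies in $\F_i(t,x,u)$ for each $i\in S$, by (\ref{supp}). This gives (L1). Next, (L1) implies (L2), since ${\rm d}^+\psi_S(t,x;w)\le a+\langle p,w\rangle$.

Assume that (L2) holds wherever it is required. Let $t<\vartheta$ and $\psi_S(t,x)>c'>M_S\psi(t,x)$. The set $\Omega=\{(s,z):s<\vartheta,\ M_S\psi(s,z)<c'\}$ is open. Put $\varphi=\max\{\psi_S,c'\}$, and extend it beyond $\vartheta$ as a constant in time. At points of $\Omega$ where $\psi_S\ge c'$, we have $D^+\varphi\subset D^+\psi_S$ and (L2) applies. At the other points of $\Omega$ the function $\varphi$ is locally constant. The criterion with $F=\{1\}\times\F_S(\cdot,\cdot,u)$ gives a solution along which $\varphi\ge\psi_S(t,x)>c'$ for a short time. Along it $\varphi=\psi_S$, and (L3) follows.
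\end{proof}

The next lemma is a version of the stability property of \cite{KS} in which the list may shrink.

\begin{Lm}\label{glob}
Let $\psi$ be a lower solution, $\psi_S(t,x)\ge c$, $\theta\in[t,\vartheta]$, and let $u:[t,\theta]\to P$ be measurable. Then there are a list $S'\subset S$ and a solution of $\dot y\in\F_{S'}(s,y,u(s))$, $y(t)=x$, such that $\psi_{S'}(\theta,y(\theta))\ge c$.
\end{Lm}

\begin{proof}
Note that $\F_{S'}\subset\F_{S''}$ if $S''\subset S'$. First let $u$ be constant. Consider the times $\theta'\in[t,\theta]$ for which the conclusion holds with $\theta'$ in place of $\theta$. This set contains $t$. It is closed, because there are finitely many lists, the solution sets are compact, and the functions $\psi_{S'}$ are upper semicontinuous. Take its maximum $\theta'$, a corresponding motion $y$, and a list $S'$ that is minimal by inclusion for this motion. Then $\psi_{S'}\ge c>M_{S'}\psi$ at $(\theta',y(\theta'))$. If $\theta'<\theta$, then (L3) extends the motion, contrary to maximality. So $\theta'=\theta$.

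Piecewise constant controls are treated by concatenation. A measurable control is an almost everywhere limit of piecewise constant ones. Along a subsequence the corresponding lists are equal and the motions converge uniformly. The limit has the required properties by (\ref{supp}) and upper semicontinuity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
\emph{Step 1: every lower solution satisfies $\psi_S\le W_S$.} Fix a profile $\alpha$ and put $c=\psi_S(t,x)$. On each interval of the partition, the prescribed control is determined by the path already constructed. Apply Lemma \ref{glob} on these intervals in turn. We obtain a list $S'\subset S$ and a motion $y\in\bigcap_{i\in S'}X_i(t,x;\alpha)$ with
$$g_{S'}(y(\vartheta))\ge\psi_{S'}(\vartheta,y(\vartheta))\ge c .$$
Since $\alpha$ is arbitrary, $W_S(t,x)\ge c$.

\emph{Step 2: a discrete upper bound.} Define $W^h_S(\vartheta,x)=\max_{|e|\le h^2}g_S(x+e)$ and, for $t<\vartheta$,
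\begin{equation}\label{scheme}
W_S^h(t,x)=\inf_{u\in P}\sup\big\{W^h_{S'}(t^+,x'):\ x'\in\R^n,\ S'=S\cap\Sigma^h(t,x,u,x')\ne\varnothing\big\}.
\end{equation}
The supremum is taken over a nonempty set, since the undisturbed motion keeps the whole list.

Consider a chain $(\tau_k,x_k)$ with $\tau_{k+1}=\tau_k^+$ and $\Sigma^h(\tau_k,x_k,u^k,x_{k+1})\ne\varnothing$. It satisfies $|x_{k+1}-x_k|\le C_1(1+|x_k|)h$ with $C_1$ depending only on $C$. By the discrete Gronwall inequality,
\begin{equation}\label{chain}
|x_l-x_k|\le K(\tau_l-\tau_k+h),\qquad k\le l .
\end{equation}
The constant $K$ is independent of $h$ and uniform over bounded sets of initial positions. Hence the functions $W_S^h$ are locally bounded uniformly in $h$.

Let $U^h(t,x,S)$ attain the infimum in (\ref{scheme}) up to $h^2$. Run the procedure (\ref{proc}) with $U^h$ from time $t$, with the initial list $S_0=S$. Suppose that nobody but $i\in S$ deviates. The actual motion $y$ then shows that $i\in S_k$ for all $k$. Also, $W^h_{S_k}(\tau_k,x_k)$ grows by at most $h^2$ at each step. Therefore
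\begin{equation}\label{guar}
g_i(y(\vartheta))\le W_S^h(t,x_0)+h(\vartheta-t+h).
\end{equation}
With exact measurements the procedure is a profile, so $W_S(t,x)\le W_S^h(t,x)+O(h)$. Following \cite{BS}, put
$$\overline W_S(t,x)=\limsup_{h\to0,\ (t',x')\to(t,x)}W_S^h(t',x').$$
This function is finite and upper semicontinuous, and $W_S\le\overline W_S$. By (\ref{chain}), $\overline W_S(\vartheta,\cdot)\le g_S$.

\emph{Step 3: $\overline W$ satisfies {\rm(L3)}.} Let $t<\vartheta$, $u\in P$ and $c=\overline W_S(t,x)>c'>M_S\overline W(t,x)$. There is a neighborhood $O$ of $(t,x)$ on which $W^h_{S'}<c'$ for all lists $S'\subsetneq S$ and all small $h$. Take a sequence $h\to0$ and points $(\tau_0,x_0)\to(t,x)$, depending on $h$, with $W^h_S(\tau_0,x_0)\to c$. Put $S_0=S$. By (\ref{scheme}) we can choose $x_1,x_2,\dots$ successively so that
$$S_{k+1}=S_k\cap\Sigma^h(\tau_k,x_k,u,x_{k+1})\ne\varnothing,\qquad W^h_{S_{k+1}}(\tau_{k+1},x_{k+1})\ge W^h_{S_k}(\tau_k,x_k)-h^2 .$$
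All these values are at least $c-o(1)$, so they exceed $c'$ for small $h$.

Fix a small $\delta>0$. By (\ref{chain}), for small $h$ the points with $\tau_k\le t+2\delta$ lie in $O$. For these points necessarily $S_k=S$. Again by (\ref{chain}), along a subsequence there is a Lipschitz function $y$ with $y(t)=x$ such that $x_k\to y(s)$ whenever $\tau_k\to s\in[t,t+\delta]$. In particular, $\overline W_S(t+\delta,y(t+\delta))\ge c$.

Let $i\in S$. By the definition of $\Sigma^h$, on each of these steps there is a path $y_k$ within $O(h)$ of $x_k$ such that, for all $p$,
$$\langle p,x_{k+1}-x_k\rangle\le\int_{\tau_k}^{\tau_{k+1}}\max_{w\in\F_i(s,y_k(s),u)}\langle p,w\rangle\,ds+2h^2|p| .$$
Summing over $O(1/h)$ steps and letting $h\to0$, we obtain (\ref{supp}). Hence $\dot y\in\F_S(s,y,u)$, and (L3) holds.

Thus $\overline W$ is a lower solution, and Steps 1 and 2 give
\begin{equation}\label{eqW}
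\overline W_S=W_S .
\end{equation}
The last assertion of the theorem follows from (\ref{zero}).
\end{proof}

Below we use twice that raising some components of a family can only relax the conditions imposed on the remaining components of a lower solution.

\begin{Lm}\label{reg}
Let $H_{S'}$ be regular for all lists $S'\subset S$. Then $W_S$ is the unique continuous viscosity solution of the equation in (\ref{sys}) with index $S$ and obstacle $M_SW$. Every upper solution of this equation is at least $W_S$.
\end{Lm}

\begin{proof}
By induction on $|S|$, the obstacle $m=M_SW$ is continuous or identically $-\infty$. Write $H=H_S$.

\emph{Comparison.} Let $\psi$ and $\varphi$ be a lower and an upper solution with obstacle $m$. We show that $\psi\le\varphi$ by the usual doubling of variables. Since $H$ is positively homogeneous in $p$, we may compose $\psi$, $\varphi$, $m$ and $g_S$ with $\arctan$ and assume them bounded. Suppose that $\psi>\varphi$ at a point whose time exceeds $t_1$. Put
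$$\rho(t,x)=\frac{\gamma}{t-t_1}+\beta\log(1+|x|^2).$$
Choose $\gamma>0$ and then $\beta>0$ so small that
$$\mu=\sup_{t>t_1}(\psi-\varphi-\rho)>0,\qquad \nu=\frac{\gamma}{(\vartheta-t_1)^2}-3C\beta>0 .$$
For $0<\delta'\le\delta\le1$ maximize over $t>t_1$ the function
$$\psi(t,x)-\varphi(s,z)-\rho(t,x)-\frac{|x-z|^2}{2\delta}-\frac{(t-s)^2}{2\delta'} .$$
The maximum is at least $\mu$, and the maximizers stay in a fixed compact set. By semicontinuity and the definition of $\mu$, both quadratic terms tend to zero as $\delta\to0$. Moreover $\psi(t,x)-\varphi(s,z)\ge\mu$. So, for small $\delta$, the terminal conditions give $t,s<\vartheta$, and $\psi(t,x)\ge m(s,z)+\mu>m(t,x)$.

Put $a=(t-s)/\delta'$ and $p=(x-z)/\delta$. Then $(a,p)\in D^-\varphi(s,z)$ and $(a,p)+D\rho(t,x)\in D^+\psi(t,x)$. The function $H(t,x,\cdot)$ has Lipschitz constant $C(1+|x|)$, and $(1+|x|)|\nabla_x\rho|\le3\beta$. Subtracting the two viscosity inequalities, we get
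$$\nu\le H(t,x,p)-H(s,z,p)\le L\frac{|x-z|^2}{\delta}+|H(t,z,p)-H(s,z,p)| .$$
Here $|p|=O(\delta^{-1/2})$ and $|t-s|=O(\sqrt{\delta'})$. Since $H$ is continuous, $\delta'=\delta'(\delta)$ can be chosen so that the last term is at most $\delta$. Letting $\delta\to0$ gives a contradiction.

\emph{The lower semicontinuous envelope $\varphi$ of $W_S$ is an upper solution.} We have $\varphi\ge m$. Also $\varphi(\vartheta,\cdot)=g_S$, because velocities are locally bounded. For the differential inequality we use Perron's argument \cite{Ish}. Suppose that it fails at a position $z_0$ with time less than $\vartheta$. Then there are a closed ball $B\subset\{t<\vartheta\}$ centered at $z_0$ and a $C^1$ function $\chi$ such that $\chi(z_0)=\varphi(z_0)$, $\chi<\varphi$ on $B\setminus\{z_0\}$, and $\partial_t\chi+H(\cdot,\nabla\chi)>0$ on $B$. For small $r>0$ we have $\chi+r<W_S$ near $\partial B$.

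Replace $W_S$ on $B$ by $\psi_S=\max\{W_S,\chi+r\}$. At points where $\psi_S=W_S$ we have $D^+\psi_S\subset D^+W_S$. At the other points $D^+\psi_S\subset\{D\chi\}$. So the new family is a lower solution. It exceeds $W_S$ at some points near $z_0$, contrary to Theorem \ref{th1}.

Comparison now gives $W_S\le\varphi$. Hence $W_S=\varphi$ is a continuous solution. The remaining assertions also follow from comparison.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Consider an auxiliary two person game with state $(x,J)$. The minimizer chooses $u\in P$, the maximizer chooses a probability measure $\mu$ on $P$, and
$$\dot x=w=\int_Pf(t,x,v)\,\mu(dv),\qquad \dot J_i=\lambda\,\dist\big(w,\F_i(t,x,u)\big),\quad i\in I .$$
This system satisfies our standing assumptions. For a list $S\subset I$, let $V_S^\lambda(t,x,J)$ be the individual threat against the maximizer when his payoff is $g_S(x(\vartheta),J(\vartheta))$. The Hamiltonian of the corresponding one-element list is $H^\lambda$. By Lemma \ref{reg}, $V^\lambda=V^\lambda_I$ is the unique continuous solution of (\ref{one}), and it lies below every upper solution.

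The dynamics is invariant under shifts of $J$, so $V_S^\lambda$ is nonincreasing in $J$. The distance to a convex set is a convex function, so along every relaxed motion
\begin{equation}\label{pen}
\dot x\in\F(s,x),\qquad \dot J_i\ge\lambda\,\dist\big(\dot x,\F_i(s,x,u)\big)\ge0 .
\end{equation}

A strategy of the minimizer defines a profile $\alpha$ in the original game. Namely, the players compute $J(\cdot)$ step by step from the observed path and the prescribed controls, taking $w=\dot y$. (They use a fixed control once the observed path is not absolutely continuous.) If $y\in X_i(t,x;\alpha)$, then $(y,J(\cdot))$ is a motion of the auxiliary game with $J_i(\cdot)$ constant. This gives the first of the inequalities
$$W_S(t,x,J)\le V_S^\lambda(t,x,J)\le\max_{y\in\Sol(t,x)}g_S(y(\vartheta),J),$$
and (\ref{pen}) gives the second. Fix $J$ and put
$$\overline V_S(t,x)=\limsup_{\lambda\to\infty,\ (t',x')\to(t,x)}V_S^\lambda(t',x',J).$$
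This function is finite and upper semicontinuous, $\overline V_S\ge W_S$, and $\overline V_S(\vartheta,\cdot)\le g_S$.

We check (L3). Let $t<\vartheta$, $u\in P$ and $c=\overline V_S(t,x)>c'>M_S\overline V(t,x)$. Take a bounded neighborhood $O$ of $(t,x)$ on which $V^\lambda_{S'}(\cdot,\cdot,J)<c'$ for all lists $S'\subsetneq S$ and large $\lambda$. Let $K$ bound all the $\sigma_j(y(\vartheta))$ over motions starting in $O$. With the convention $V^\lambda_\varnothing=-\infty$, for $j\in S$ and $J'\ge J$ we have on $O$
\begin{equation}\label{drop}
V_S^\lambda(\cdot,\cdot,J')\le\max\{V^\lambda_{S\setminus\{j\}}(\cdot,\cdot,J'),\,K-J_j'\}\le\max\{c',\,K-J_j'\}.
\end{equation}

Take a sequence $\lambda\to\infty$ and points $(t^\lambda,x^\lambda)\to(t,x)$ with $V_S^\lambda(t^\lambda,x^\lambda,J)\to c$. Fix a small $\delta>0$ and put $\theta=t+\delta$. Theorem \ref{th1} and Lemma \ref{glob}, applied to the auxiliary game with the constant control $u$, give motions $(y^\lambda,J^\lambda)$ from $(t^\lambda,x^\lambda,J)$ with
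$$V_S^\lambda(\theta,y^\lambda(\theta),J^\lambda(\theta))\ge c-o(1).$$
For large $\lambda$ the point $(\theta,y^\lambda(\theta))$ lies in $O$, so (\ref{drop}) gives $J_j^\lambda(\theta)\le K-c'$ for every $j\in S$. By (\ref{pen}),
$$\int_{t^\lambda}^\theta\dist\big(\dot y^\lambda,\F_j(s,y^\lambda,u)\big)\,ds=O(1/\lambda),\qquad j\in S .$$
By (\ref{supp}), a limit $y$ of a subsequence of $y^\lambda$ solves $\dot y\in\F_S(s,y,u)$, $y(t)=x$. Monotonicity in $J$ gives $\overline V_S(\theta,y(\theta))\ge c$. This proves (L3).

The functions $\overline V_S$ for $S\subset I$, together with $W_S$ for $S\ni0$, therefore form a lower solution. By Theorem \ref{th1},
\begin{equation}\label{eqV}
\overline V_I=W_I .
\end{equation}
Since $W_I\le V^\lambda$ for all $\lambda$, the theorem follows.
\end{proof}

\begin{Lm}\label{path}
Let $Z=W_I$. Then
\begin{equation}\label{formula}
W_{I_0}(t,x,J)=\inf_{y\in\Sol(t,x)}\max\Big\{g_0(y(\vartheta),J),\ \max_{s\in[t,\vartheta]}Z(s,y(s),J)\Big\}.
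\end{equation}
If $\F_i\cap\F_j\equiv\F_0$ for all distinct $i,j\in I$, the same formula holds with $Z=\max_{i\in I}W_{\{i\}}$.
\end{Lm}

\begin{proof}
Let a profile $\alpha$ ensure $g_i\le c$ on $X_i(t,x;\alpha)$ for all $i\in I_0$, and let $y$ be its prescribed motion. Then $g_0(y(\vartheta))\le c$. Fixing the history $y|_{[t,s]}$ turns $\alpha$ into a profile at $(s,y(s))$. A deviation from the new profile, preceded by this history, is a deviation from $\alpha$. Hence $Z(s,y(s))\le W_I(s,y(s))\le c$. This proves the inequality $\ge$.

Conversely, let the maximum in (\ref{formula}) be less than $c$ for some $y$. By Theorem \ref{th1} the set $\{Z<c\}$ is open in $E$. By the relaxation theorem we may therefore assume that $y$ is generated by an ordinary measurable control $u$.

Suppose that $W_{I_0}(t,x)\ge c$. By upper semicontinuity there is a last time $\theta$ at which $W_{I_0}(\theta,y(\theta))\ge c$. Since $W_{I_0}(\vartheta,\cdot)=g_0$, we have $\theta<\vartheta$. Choose $\theta'>\theta$ so that all motions from $(\theta,y(\theta))$ stay in $\{Z<c\}$ up to time $\theta'$. Lemma \ref{glob} gives a list $S'$ and a solution of $\dot z\in\F_{S'}(s,z,u(s))$, $z(\theta)=y(\theta)$, with
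$$W_{S'}(\theta',z(\theta'))\ge c>Z(\theta',z(\theta')).$$
If $Z=W_I$, this forces $0\in S'$. For the second choice of $Z$, it forces $S'$ to contain either $0$ or two players. In both cases $\F_{S'}=\F_0$, so $z=y$. Then $W_{I_0}(\theta',y(\theta'))\ge c$, contrary to the choice of $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
(a)$\Rightarrow$(c). By (\ref{zero}) and Lemma \ref{path}, there is $y\in\Sol(t_*,x_*)$ for which the maximum in (\ref{formula}) is at most $\eps/2$. The map with graph $\{(s,y(s),J):s\in[t_*,\vartheta]\}$ is closed and satisfies (N2) and (N3). This graph is compact, so (\ref{eqV}) gives $V^\lambda\le\eps$ on it for large $\lambda$.

(c)$\Rightarrow$(b). We saw in the proof of Theorem \ref{th2} that $W_I\le V^\lambda\le V$.

(b)$\Rightarrow$(a). Weak invariance gives $y\in\Sol(t_*,x_*)$ with $J\in\T(s,y(s))$ for all $s$. By (N1), (N2) and (\ref{formula}), $W_{I_0}(t_*,x_*,J)\le\eps$. This holds for every $\eps>0$.

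(a)$\Rightarrow$(d). Use the feedback $U^h$. By (\ref{eqW}), the right-hand side of (\ref{guar}) with $S=I_0$, $t=t_*$ and $|x_0-x_*|\le h^2$ is at most $\eps$ for all small $h$.

(d)$\Rightarrow$(a). Take the measurement errors equal to zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th4} and Corollary \ref{cor}]
The first assertion of Theorem \ref{th4} follows from Lemma \ref{reg} by induction on $|S|$. In the setting of this theorem put $Z=W_I$.

In the setting of the corollary put $Z=\max_{i\in I}(\omega_i-J_i)$. If $N=2$, then $X_1$ depends only on $\alpha_2$ and $X_2$ only on $\alpha_1$. The infimum defining $W_I$ therefore splits, and $W_I=Z$. In the other case of the corollary the second part of Lemma \ref{path} applies. The functions $\omega_i$ are continuous by Lemma \ref{reg}.

So in all cases (\ref{formula}) holds with a continuous function $Z$. The set $\Sol(t,x)$ is compact, so the infimum is attained. Hence $J\in\N(t,x)$ if and only if some $y\in\Sol(t,x)$ satisfies
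$$\sigma(y(\vartheta))=J,\qquad Z(s,y(s),J)\le0\quad\text{for all }s\in[t,\vartheta].$$
This property passes to limits of motions, so $\N$ is closed. It passes to the tails of a motion, so $\N$ is weakly invariant and satisfies (N3). Clearly $Z\le0$ on the graph of $\N$, and $\N(\vartheta,x)=\{\sigma(x)\}$.

Finally, let $\T$ be a closed map that satisfies (N3), with $Z\le0$ on its graph and $\T(\vartheta,x)\subset\{\sigma(x)\}$. Weak invariance provides a motion as above for each $J\in\T(t,x)$. Therefore $\T\subset\N$.
\end{proof}

\end{document}
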